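# Nearly balanced multilinear 0–1 optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard linearization is known to be exact for all multilinear polynomials with a given signed hypergraph if and only if this hypergraph has no negative special cycle. We prove two quantitative forms of this characterization. They concern the worst-case gap $\gamma$ of the relaxation, divided by the sum of the absolute values of the nonlinear coefficients. In degree at most $r$, we show that $\varphi/r\le\gamma\le 5r^{5/4}\varphi^{1/4}$, where $\varphi$ measures the frustration of certain signed graphs derived from the hypergraph. These bounds do not depend on the number of variables, and they characterize the families of bounded degree whose gap tends to zero. In arbitrary degree, with $n$ variables and a shortest negative special cycle of length $g$, we show that $1/(2g)\le\gamma=O\big((\log(8n/g)/g)^{2/5}\big)$. Excluding the negative special cycles shorter than $g(n)$ forces the gap to tend to zero exactly when $g(n)/\log n\to\infty$.

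**Keywords**— multilinear 0–1 optimization, standard linearization, integrality gap, balanced matrix, signed hypergraph, frustration

## 1 Introduction

Let $H=(V,E)$ be a hypergraph on $n$ vertices, with $E\neq\emptyset$ and $|e|\ge2$ for all $e\in E$. Writing $x^e=\prod_{i\in e}x_i$, we study the problem

$$\max_{x\in\{0,1\}^V} f(x)=\sum_{i\in V}c_ix_i+\sum_{e\in E}a_ex^e. \tag{1}$$

Its *standard linearization* [13] gives the upper bound $\mathrm{LP}(f)$, obtained by maximizing $L_f(x,y)=\sum_i c_ix_i+\sum_e a_ey_e$ over the polytope $P_H$ of all $(x,y)\in[0,1]^{V\cup E}$ such that

$$y_e\le x_i\qquad \forall e\in E,\ \forall i\in e, \tag{2}$$

$$y_e\ge 1-\sum_{i\in e}(1-x_i)\qquad\forall e\in E. \tag{3}$$

Buchheim, Crama and Rodríguez-Heck [4], building on Crama [6], determined the sign patterns of $a$ for which this relaxation always solves (1). They proved that four conditions are equivalent: the optimal vertices are always integer, the relevant constraint matrix is balanced, the signed hypergraph has no negative special cycle, and the polytope defined by the relevant constraints is integer. Exactness has also been characterized for stronger relaxations, such as the flower relaxation [7] and the complete edge relaxation [8]; see [10] for a recent overview.

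A single negative special cycle, however long, makes all four conditions fail, and the theorem of [4] then gives no bound on the gap. In this article, we replace each condition by a number that vanishes exactly when the condition holds. Our first theorem states that, in bounded degree, these four numbers are polynomially related, independently of $n$. The relaxation is thus nearly exact if and only if certain signed graphs are nearly balanced. Our second theorem holds in every degree. It bounds the gap in terms of $n$ and of the length of a shortest negative special cycle, and it identifies $\log n$ as the threshold for this length.

## 2 Definitions and statement of the results

A *signed hypergraph* $H(s)$ is given by $H$ and a vector $s\in\{-1,1\}^E$, which divides $E$ into the sets $E^+$ and $E^-$ of positive and negative edges. The polytope $P_{H(s)}\supseteq P_H$ keeps the bounds on the variables, the constraints (2) for $e\in E^+$, and the constraints (3) for $e\in E^-$.

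**Definition 1.** *A* special cycle *of length $p\ge2$ consists of distinct vertices $i_1,\dots,i_p$ and distinct edges $e_1,\dots,e_p$ such that $e_k\cap\{i_1,\dots,i_p\}=\{i_k,i_{k+1}\}$ for all $k$, where $i_{p+1}=i_1$. It is* negative *if an odd number of its edges are negative.*

**Definition 2.** *The* gap *of $H(s)$ is*

$$\gamma=\sup\ \frac{\mathrm{LP}(f)-\max_{x\in\{0,1\}^V}f(x)}{\sum_{e\in E}|a_e|},$$

*where the supremum is over all $c\in\mathbb R^V$ and all $a\ne0$ with $s_ea_e\ge0$ for every $e$. The* distance to integrality *$d$ is the least number such that, for every $(x,y)\in P_{H(s)}$, the integer hull of $P_{H(s)}$ contains a point $(x,y')$ with $\|y-y'\|_\infty\le d$.*

The linear coefficients are unrestricted and do not enter the denominator. By continuity, forbidding $a_e=0$ would not change $\gamma$.

For $x\in[0,1]^V$, let

$$\hat y_e(x)=\min_{i\in e}x_i\quad(e\in E^+),\qquad \hat y_e(x)=\Big(1-\sum_{i\in e}(1-x_i)\Big)^+\quad(e\in E^-),$$

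where $t^+=\max\{t,0\}$. Note that $(x,\hat y(x))\in P_H$. A *rounding* of $x$ is a random vector $X\in\{0,1\}^V$ with $\mathbb EX=x$. Its *error* on $e$ is $s_e(\hat y_e(x)-\mathbb EX^e)$, a number in $[0,1]$.

**Lemma 1.** *We have $\gamma\le d$. If every $x\in[0,1]^V$ has a rounding whose errors are all at most $\delta$, then $d\le\delta$.*

*Proof.* The integer points of $P_{H(s)}$ are the binary points with $y_e\le x^e$ on $E^+$ and $y_e\ge x^e$ on $E^-$. For $f$ as in Definition 2, the maximum of $L_f$ over the integer hull is therefore the optimum of (1). Replacing $y$ by $y'$ changes $L_f$ by at most $d\sum_e|a_e|$, so $\gamma\le d$.

Let $(x,y)\in P_{H(s)}$ and let $X$ be a rounding of $x$ with errors at most $\delta$. The point $(x,(\mathbb EX^e)_{e\in E})$ lies in the integer hull. It stays there if, within $[0,1]$, we lower coordinates in $E^+$ and raise coordinates in $E^-$. So we can take $y'_e=\min\{y_e,\mathbb EX^e\}$ on $E^+$ and $y'_e=\max\{y_e,\mathbb EX^e\}$ on $E^-$. □

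The two remaining parameters are combinatorial.

**Definition 3.** *A* coloring *of $U\subseteq V$ is a map $\chi:U\to\{0,1\}$. It* violates *a positive edge $e$ if it is not constant on $e\cap U$. It violates a negative edge $e$ if $|e\cap U|\ge2$ and it is constant on $e\cap U$. The* section *of $U$ is*

$$E_U=E^+\cup\{e\in E^-:|e\cap U|\le2\}.$$

**Definition 4.** *The* frustration *$\varphi$ of $H(s)$ is the least number such that every $U\subseteq V$ has a random coloring that violates each edge of $E_U$ with probability at most $\varphi$. The* bicoloring defect *$\beta$ is defined in the same way, with $E$ in place of $E_U$.*

By linear programming duality, $\varphi$ is also the least number such that, for all $U$ and all weights $w\ge0$ on $E_U$, some coloring of $U$ violates edges of total weight at most $\varphi\,w(E_U)$. The same holds for $\beta$, with $E$ in place of $E_U$.

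A section can be viewed as a signed graph on $U$, in which each positive edge appears as a positive clique. Thus $\varphi$ measures how far these graphs are from being balanced in the sense of Harary [16]. The condition $\beta=0$ is the hereditary bicolorability that characterizes balanced matrices [1, 5].

We can now state the two main results. They are proved in Section 3.

**Theorem 1.** *If every edge of $H(s)$ has at most $r$ vertices, then*

$$\frac{\varphi}{r}\le\gamma\le d\le\sqrt{2r\beta}\qquad\text{and}\qquad\beta\le10\,r^{3/2}\sqrt\varphi .$$

*In particular, $\varphi/r\le\gamma\le5\,r^{5/4}\varphi^{1/4}$.*

**Theorem 2.** *Let $2\le g\le n$ be integers, let $\varepsilon=\frac{10}{g}\log_2\frac{8n}{g}$, and let $H(s)$ have $n$ vertices.*

(i) *If $H(s)$ has no negative special cycle shorter than $g$, then $\gamma\le d\le3\,\varepsilon^{2/5}$. If, in addition, every negative edge has at most $r$ vertices, where $r\ge2$, then $d\le\sqrt{2r\varepsilon}$.*

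(ii) *If $H(s)$ has a negative special cycle of length $g$, then $\gamma\ge1/(2g)$.*

(iii) *If $g\ge3$, some signed graph with $n$ vertices and no cycle shorter than $g$ has $\gamma\ge\min\{1,\varepsilon\}/1280$.*

**Remark 1.** *Without negative special cycles, Proposition 4 below gives $\beta=0$. Together with Theorems 1 and 2(ii), this shows that each of $\gamma,\beta,\varphi,d$ vanishes exactly when there is no such cycle. We thus recover the cycle characterization of exactness and integrality in [4], which our proofs do not use.*

**Remark 2.** *We do not know the best exponents in the upper bounds, since our lower bounds are only linear in $\varphi$ and $\varepsilon$. We also do not know whether the upper bound on $\gamma$ in terms of $\varphi$ must depend on $r$.*

**Corollary 1.** *For a sequence of signed hypergraphs with edges of bounded size, the following statements are equivalent:*

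(a) *The gap $\gamma$ tends to $0$.*

(b) *The bicoloring defect $\beta$ tends to $0$.*

(c) *The frustration $\varphi$ tends to $0$.*

(d) *The distance to integrality $d$ tends to $0$.*

*Proof.* Theorem 1 gives (a) ⇒ (c) ⇒ (b) ⇒ (d) ⇒ (a). □

**Corollary 2.** *Let $3\le g(n)\le n$ be integers. The largest gap of a signed hypergraph with $n$ vertices, edges of any size, and no negative special cycle shorter than $g(n)$ tends to $0$ if and only if $g(n)/\log n\to\infty$.*

*Proof.* If $g(n)/\log n\to\infty$, then $\varepsilon\to0$ and Theorem 2(i) applies. Otherwise $g(n)=O(\log n)$ along a subsequence. There $\varepsilon$ is bounded away from $0$, and Theorem 2(iii) applies. □

For quadratic functions, exactness was characterized by Hansen and Simeone [15] and by Padberg [19]. In that case $P_H$ is half-integral [19], so the gap reduces directly to a question on cuts. Luedtke, Namazifar and Linderoth [18] and Boland et al. [3] use such a reduction to compare the relaxation with the envelopes of a bilinear function. It is also classical that graphs without short odd cycles are nearly bipartite [14]. The contribution of Theorems 1 and 2 lies in higher degree, where the vertices of $P_H$ can have exponentially large denominators, already for cubic functions [9].

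Several ingredients of the proofs are borrowed. Recoloring two classes at a time is Berge's method for coloring balanced hypergraphs [2]. Deriving general rounding from hereditary two-colorings follows an idea of Lovász, Spencer and Vesztergombi [17] in discrepancy theory. Proposition 4 uses region growing as in [12, 14], and Proposition 6 is a standard construction based on a greedy argument in the style of Erdős and Sachs [11]. To our knowledge, the error analysis in Propositions 2 and 5, and the passage from signed graphs to hypergraphs in Lemma 2 and Proposition 3, are new.

## 3 Proof of the main theorems

The proof consists of six propositions. With Lemma 1, the first three give Theorem 1. We begin with the lower bounds, which adapt the construction of a fractional optimum in [4].

**Proposition 1.** *If all edges have at most $r$ vertices, then $\gamma\ge\varphi/r$. In any degree, a negative special cycle of length $g$ implies $\gamma\ge1/(2g)$.*

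*Proof.* Let $U\subseteq V$ and let $w\ge0$ be weights on $E_U$. Edges with $|e\cap U|\le1$ are never violated, and we leave them out. Define

$$f(x)=\mu\sum_{i\notin U}x_i+\sum_{e}s_ew_e\Big(x^e-\frac1{|e\cap U|}\sum_{i\in e\cap U}x_i\Big).$$

Let $\bar x$ equal $\frac12$ on $U$ and $1$ elsewhere. At $(\bar x,\hat y(\bar x))$, the linearized term of $e$ equals $0$ if $e$ is positive and $w_e/2$ if $e$ is negative.

For large $\mu$, a binary maximizer of $f$ equals $1$ outside $U$, and we view it as a coloring of $U$. If this coloring does not violate $e$, the term of $e$ has the value just computed. Otherwise it is smaller by at least $w_e/|e\cap U|$. The weighted description of $\varphi$ now gives $\gamma\ge\varphi/r$.

For the second claim, let $U$ be the vertex set of the cycle, and give weight $1$ to its edges and weight $0$ to all others. Every coloring of $U$ violates an edge of the cycle, and each of these edges has $|e\cap U|=2$. □

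We next turn colorings into roundings. Given $u,v\in\{0,1\}^V$, let $U$ be the set where they differ. Draw a coloring $\chi$ of $U$ that violates each edge with probability at most $\beta$. Let $u'=\chi$ and $v'=1-\chi$ on $U$, and let $u'=v'=u$ elsewhere. We call this an *exchange*. It satisfies $u'+v'=u+v$ and has two further properties.

(E1) *If $e$ is positive, then $(u')^e+(v')^e\ge u^e+v^e$ unless $\chi$ violates $e$, in which case the loss is at most $1$.*

Indeed, nothing changes if $e\cap U=\emptyset$ or if $u$ and $v$ have a common zero in $e$. Otherwise $u^e+v^e\le1$, and $(u')^e+(v')^e=1$ whenever $\chi$ is constant on $e\cap U$.

(E2) *Let $e$ be negative, and let $N(u)$ be the number of zeros of $u$ in $e$. Then $N(u')+N(v')=N(u)+N(v)$. If this sum is at least $2$ and $\chi$ does not violate $e$, then $N(u')\ge1$ and $N(v')\ge1$.*

This is clear if $u$ and $v$ have a common zero in $e$. Otherwise the sum equals $|e\cap U|$, so $\chi$ takes both values on $e\cap U$.

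Starting from a rounding $X_0$ of $x$, we define $X_1,X_2,\dots$ as follows. Take independent copies $u,v$ of $X_k$, perform an exchange, and let $X_{k+1}$ be $u'$ or $v'$ with probability $\frac12$ each. Every $X_k$ is a rounding of $x$. By (E1), the error on a positive edge grows by at most $\beta/2$ per step.

**Proposition 2.** *If all negative edges have at most $r$ vertices, where $r\ge2$, then $d\le\sqrt{2r\beta}$.*

*Proof.* Fix $x\in[0,1]^V$. Draw $\theta$ uniformly in $(0,1]$, and let $(X_0)_i=1$ exactly when $\theta\le x_i$. Then $X_0$ has no error on positive edges, so $X_T$ has error at most $T\beta/2$ on them.

Let $e$ be negative and let $\delta_k$ be the error of $X_k$ on $e$. Put $N=N(X_k)$, $z=\Pr(N=0)$ and $p=\Pr(N\ge2)$. Then $\delta_k=z-(1-\mathbb EN)^+$. Hence $z\ge\delta_k$ and

$$rp\ge\mathbb E(N-1)^+=\mathbb EN-1+z\ge\delta_k .$$

With probability $2zp$, one of $N(u),N(v)$ is $0$ and the other is at least $2$. By (E2),

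$$\delta_{k+1}\le\delta_k-zp+\frac\beta2\le\delta_k-\frac{\delta_k^2}{r}+\frac\beta2 .$$

Let $\zeta_0=1$ and $\zeta_{k+1}=\zeta_k-\zeta_k^2/r$. Then $1/\zeta_{k+1}\ge1/\zeta_k+1/r$, so $\zeta_k\le r/(k+r)$. The map $t\mapsto t-t^2/r$ is nondecreasing and $1$-Lipschitz on $[0,1]$, so induction gives $\delta_k\le\zeta_k+k\beta/2$.

All errors of $X_T$ are therefore at most $r/(T+1)+T\beta/2$. Take $T=\lfloor\sqrt{2r/\beta}\rfloor$, or let $T\to\infty$ if $\beta=0$, and apply Lemma 1. □

To finish the proof of Theorem 1, we must color large negative edges, although $\varphi$ only controls those that meet a set in two vertices. The following lemma is the key step. A set $S\subseteq U$ *splits* $e$ if $e$ meets both $S$ and $U\setminus S$. We write $\chi_Q$ for a random coloring of $Q$ as in the definition of $\varphi$, drawn independently at each use.

**Lemma 2.** *Assume that all edges have at most $r$ vertices, and let $\varphi<\eta\le1/(100r^3)$. For every $U\subseteq V$ and every fixed coloring $\chi$ of $U$, there is a random set $S\subseteq U$ such that*

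1. *each edge of $E_U$ not violated by $\chi$ is split with probability at most $(4r^2+r)\eta$;*
2. *each negative edge violated by $\chi$ is split with probability at least $1/4$.*

*Proof.* Let $M=2r^2$ and $L=\lceil2M\ln(1/\eta)\rceil$. Since $\eta\ln(1/\eta)$ is increasing in the given range,

$$L\eta\le\frac{\ln(100r^3)}{25r}+\eta\le1 .$$

Give the vertices of $U$ independent uniform labels in $\{1,\dots,M\}$, and repeat the following step $L$ times. Choose a uniformly random perfect matching of the labels. For each matched pair, let $Q$ be the set of vertices that carry one of its two labels, and draw $\chi_Q$. Give the first label to the vertices of $Q$ where $\chi_Q=\chi$, and the second label to the other vertices of $Q$.

At the end, select each label independently with probability $\frac12$, and let $S$ be the set of vertices whose label is selected.

Let $e\in E_U$ meet $U$ and not be violated by $\chi$. For every $Q\subseteq U$ we have $e\in E_Q$. If $\chi_Q$ does not violate $e$, then on $e\cap Q$ it equals $\chi$ or $1-\chi$, so all vertices of $e\cap Q$ receive the same label. Suppose that $j$ labels occur on $e\cap U$ before a step, and $j'$ after it. The expected number of sets $Q$ meeting $e$ is $j-\binom j2/(M-1)$. Each of them contributes one label, and a second one with probability at most $\eta$. Since $\binom j2\ge j-1$ and $\eta\le1/(2M)$,

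$$\mathbb E[j'-1\mid j]\le(j-1)-\frac{j-1}{M}+\eta j\le\Big(1-\frac1{2M}\Big)(j-1)+\eta .$$

After $L$ steps, $\mathbb E[j-1]\le r\exp(-L/(2M))+2M\eta\le(r+4r^2)\eta$. As $S$ can split $e$ only if $j\ge2$, the first claim follows.

Now let $e$ be negative and violated by $\chi$. Initially, the vertices of $e\cap U$ have distinct labels with probability at least $1-\binom r2/M\ge3/4$. As long as their labels are distinct, each set $Q$ contains at most two of them, so that $e\in E_Q$. If $Q$ contains two, they have the same color under $\chi$, so they receive distinct labels again unless $\chi_Q$ violates $e$. The expected number of such sets $Q$ in one step is at most $\binom r2/(M-1)\le1/4$. The labels are thus distinct at the end with probability at least $3/4-L\eta/4\ge1/2$. In that case $S$ splits $e$ with probability at least $1/2$. □

**Proposition 3.** *If all edges have at most $r$ vertices, then $\beta\le10\,r^{3/2}\sqrt\varphi$.*

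*Proof.* Since $\beta\le1$, we may assume $\varphi<1/(100r^3)$. Take $\eta$ as in Lemma 2, let $T=\lceil(r\eta)^{-1/2}\rceil$, and fix $U\subseteq V$.

We refine a partition of $U$, starting from $\{U\}$. At each time $t=0,\dots,T-1$, draw $\chi_Q$ for every part $Q$. Together these colorings form a coloring $\chi^t$ of $U$. Then divide every part $Q$ into $S$ and $Q\setminus S$, where $S$ is given by Lemma 2 for $Q$ and $\chi_Q$. The final coloring is $\chi^\tau$, with $\tau$ chosen independently and uniformly in $\{0,\dots,T-1\}$.

Fix an edge $e$ with $|e\cap U|\ge2$. Let $Q_0=U$, and let $Q_{t+1}$ be a piece of $Q_t$ containing the largest number of vertices of $e$. Say that an *accident* occurs at time $t$ if $e\in E_{Q_t}$ and either $\chi_{Q_t}$ violates $e$ or the division of $Q_t$ splits $e$. By the first claim of Lemma 2, this has probability at most $(4r^2+r+1)\eta\le5r^2\eta$.

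Suppose that no accident occurs. If $e$ is positive, then $e\cap U\subseteq Q_t$ for all $t$, and no $\chi^t$ violates $e$. If $e$ is negative, then $|e\cap Q_t|\ge2$ for all $t$, because dividing three or more vertices into two pieces leaves two of them together. So $\chi^t$ can violate $e$ only if $\chi_{Q_t}$ does.

For negative $e$, we bound the number of times that $\chi_{Q_t}$ violates $e$, whether or not accidents occur. By the second claim of Lemma 2, each such violation is followed by a strict decrease of $|e\cap Q_t|$ with conditional probability at least $1/4$. There are fewer than $r$ decreases, so the expected number of these violations is at most $4r$.

It follows that $\chi^\tau$ violates $e$ with probability at most

$$5r^2\eta\,T+\frac{4r}{T}\le9r^{3/2}\sqrt\eta+5r^2\eta\le10\,r^{3/2}\sqrt\eta .$$

Letting $\eta$ decrease to $\varphi$ completes the proof. □

This proves Theorem 1, and Proposition 1 also gives Theorem 2(ii). For Theorem 2(i), assume until the end of Proposition 5 that $H(s)$ has no negative special cycle shorter than $g$. In Lemma 3 and Proposition 4 we also allow $g=\infty$, with $\varepsilon=0$.

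A *walk in* $Y\subseteq V$ is a sequence $i_0,e_1,i_1,\dots,e_p,i_p$ in which $e_k\in E_Y$, and $i_{k-1},i_k$ are distinct vertices of $e_k\cap Y$. It is *odd* if $e_k$ is negative for an odd number of indices $k$.

**Lemma 3.** *For every $Y\subseteq V$, no closed walk in $Y$ of length less than $g$ is odd.*

*Proof.* We show that a shortest odd closed walk in $Y$ is a negative special cycle. Its vertices are distinct, since a repeated vertex divides it into two shorter closed walks, one of which is odd. Its negative edges have only two vertices in $Y$.

Suppose that a positive edge $e$, used between $i$ and $j$, contains a third vertex $k$ of the walk. Replace this step by $i,e,k,e,j$ and divide the walk at $k$. Both resulting closed walks are shorter than the original one, and one of them is odd, a contradiction.

Every edge of the walk thus contains exactly two of its vertices. An edge could then be repeated only in a walk of length two, which would not be odd. □

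**Proposition 4.** *We have $\beta\le\varepsilon$. Moreover, there is a random partition of $V$ such that no part ever contains two vertices of a negative edge, and each positive edge lies within one part with probability at least $1-\varepsilon$.*

*Proof.* Both claims are trivial if $\varepsilon\ge1$, so let $\varepsilon<1$. Put $\eta=\varepsilon/2$ and $R=\lfloor g/2\rfloor-1$, so that $2R+1<g$ when $g$ is finite. Fix $U\subseteq V$ and weights $w\ge0$ with $w(E)=1$.

Start with $Y=U$. While $Y\ne\emptyset$, choose a root in $Y$, and let $B_k$ be the set of vertices reached from it by walks in $Y$ of length at most $k$. Let $F_k$ be the set of edges of $E_Y$ that meet both $B_k$ and $Y\setminus B_k$, and put

$$W_k=w(F_0)+\dots+w(F_{k-1})+|B_k|/n .$$

Take the first $k$ with $w(F_k)\le\eta W_k$. Mark the edges of $F_k$, and remove the *ball* $B=B_k$ from $Y$.

An edge of $F_j$ has all its vertices of $Y$ in $B_{j+1}$. Hence the sets $F_j$ are disjoint, and an edge of $F_j$ with $j<k$ meets no later set $Y$. The values $W_k$ of all removed balls therefore sum to at most $2$, and the marked edges have total weight at most $2\eta=\varepsilon$.

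We claim that $k\le R$ when $g$ is finite. Otherwise $W_{j+1}>(1+\eta)W_j$ and $|B_j|\ge j+1$ for all $j\le R$. Let $h=\lfloor g/4\rfloor$. Then $W_h\ge g/(4n)$ and $R+1-h\ge g/5$. Since $1+\eta\ge2^\eta$,

$$W_{R+1}>2^{\eta g/5}\,\frac{g}{4n}=2,$$

which is impossible.

For each vertex of $B$, choose a shortest walk from the root, and color the vertex by the parity of the number of negative steps. By Lemma 3, two distinct vertices of $B$ in a common edge of $E_Y$ get different colors exactly when that edge is negative.

Now let $e$ be any negative edge with $|e\cap B|\ge2$. Among the walks in $Y$ that stay in $B$ and join two distinct vertices of $e$, choose a shortest one. It has length at most $2R$, and its vertex set $Z$ meets $e$ only in its two ends. Thus $e\in E_Z$. Since $E_Y\subseteq E_Z$, adding $e$ gives a closed walk in $Z$, which is not odd by Lemma 3. The chosen walk is therefore odd, and its ends have different colors.

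The colorings of the balls together form a coloring of $U$, and we check that it violates no unmarked edge $e$ with $|e\cap U|\ge2$. If $e$ is positive, the first ball that meets it contains $e\cap U$. If $e$ is negative, consider the last set $Y$ with $|e\cap Y|\ge2$, and the ball $B$ removed from it. Then $|e\cap(Y\setminus B)|\le1$. If also $|e\cap B|\le1$, then $e$ belongs to $E_Y$ and was marked. Hence $|e\cap B|\ge2$, and both colors occur on $e$. This proves $\beta\le\varepsilon$.

For the partition, apply the same procedure to $U=V$, using only positive edges in the walks and in the sets $F_k$. Every unmarked positive edge lies within one ball. No ball contains two vertices of a negative edge, since the shortest walk chosen above would be odd although all its edges are positive. Thus, for every $w$, some partition separates the vertices of each negative edge and divides positive edges of total weight at most $\varepsilon$. Linear programming duality gives the random partition. □

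The balls must be grown in sections, because a hypergraph of small radius can still contain a long negative special cycle. For example, take $g$ odd and the negative edges $\{0,i,i+1\}$, with $i$ running cyclically through $1,\dots,g$. Every vertex is adjacent to $0$, and the only negative special cycle has length $g$.

Propositions 2 and 4 give the bound $\sqrt{2r\varepsilon}$. The factor $r$ arises because exchanges may concentrate many zeros of a negative edge in a few outcomes. To remove it, we choose a better initial rounding and control a third moment.

**Proposition 5.** *We have $d\le3\,\varepsilon^{2/5}$.*

*Proof.* We may assume $\varepsilon<1$. Fix $x\in[0,1]^V$. Draw the partition of Proposition 4, and define $X_0$ as in Proposition 2, but with an independent threshold for each part. Its error on each positive edge is at most $\varepsilon$, and its coordinates in any negative edge are independent. Since $\beta\le\varepsilon$, the error of $X_T$ on a positive edge is at most $\varepsilon+T\varepsilon/2$.

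Fix a negative edge $e$. Jointly with $X_k$, we construct a bounded random integer $t_k\ge0$ such that

$$\mathbb Et_k=1,\qquad \mathbb E\big(t_k-N(X_k)\big)^+\le\hat y_e(x)+k\varepsilon/2. \tag{4}$$

Let $m=\mathbb EN(X_0)$. If $m\ge1$, obtain $t_0$ by counting each zero of $X_0$ in $e$ independently with probability $1/m$. If $m<1$, obtain $t_0$ by adding to $N(X_0)$ an independent Bernoulli variable of mean $1-m$. In both cases (4) holds, and $t_0$ is a sum of independent Bernoulli variables.

For the next step, take independent copies $(u,p)$ and $(v,q)$ of $(X_k,t_k)$ and perform the exchange. Let $\sigma=p+q$ and $\nu=N(u)+N(v)$. The *excess* $(p-N(u))^++(q-N(v))^+$ is at least $(\sigma-\nu)^+$. We attach to $u',v'$ nonnegative integers $p',q'$ with sum $\sigma$, both positive if $\sigma\ge2$, as follows.

- If $\sigma>\nu$, take $p'\ge N(u')$ and $q'\ge N(v')$. For $\sigma\ge2$ both can be positive, since this needs a total of at most $\max\{\nu+1,2\}\le\sigma$. The new excess is $\sigma-\nu$.
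- If $\sigma\le\nu$, take $p'\le N(u')$ and $q'\le N(v')$. If $\sigma\ge2$ and $e$ is not violated, both can be positive by (E2). If $\sigma\ge2$ and $e$ is violated, move one unit if needed, which creates an excess of at most $1$.

Let $t_{k+1}$ be the integer attached to the vector chosen as $X_{k+1}$. The excess grows only when $e$ is violated, and then by at most $1$. So (4) is preserved. Writing $z_k=\Pr(t_k=0)$, we get

$$\Pr(N(X_k)=0)\le z_k+\mathbb E\big(t_k-N(X_k)\big)^+ .$$

The error of $X_k$ on $e$ is thus at most $z_k+k\varepsilon/2$.

It remains to bound $z_k$, which is nonincreasing by construction. Put $A_k=\mathbb E\binom{t_k}2$ and $C_k=\mathbb E\binom{t_k+1}3$. For $\sigma\ge2$ and any convex function $F$, we have $F(p')+F(q')\le F(1)+F(\sigma-1)$. For $\sigma\le1$, the pair is unchanged up to order. This gives, in all cases,

$$\binom{p'}2+\binom{q'}2-\binom p2-\binom q2\le(p-1)(q-1)-\mathbf 1_{\{p=q=0\}},$$

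$$\binom{p'+1}3+\binom{q'+1}3-\binom{p+1}3-\binom{q+1}3\le\frac{p+q}2\,(p-1)(q-1).$$

Since $p$ and $q$ are independent with mean $1$, taking expectations yields

$$A_{k+1}\le A_k-z_k^2/2,\qquad C_{k+1}\le C_k. \tag{5}$$

Moreover, $C_0=\mathbb E\binom{t_0}2+\mathbb E\binom{t_0}3\le\frac12+\frac16=\frac23$.

The variable $D=(t_k-1)^+$ has mean $z_k$. By the Cauchy–Schwarz inequality,

$$A_k^2=\Big(\mathbb E\,\frac{D(D+1)}2\Big)^2\le\mathbb ED\cdot\mathbb E\,\frac{D(D+1)^2}4\le\frac32\,z_kC_k\le z_k .$$

Hence $A_{k+1}\le A_k-A_k^4/2$. As long as $A_{k+1}>0$, this implies $A_{k+1}^{-3}\ge A_k^{-3}+3/2$. So $A_k\le(2/(3k))^{1/3}$ for $k\ge1$. Summing the first inequality in (5) from $k=\lceil T/2\rceil$ to $k=T$ gives

$$\frac T4\,z_T^2\le\Big(\frac4{3T}\Big)^{1/3},\qquad\text{and so}\qquad z_T\le2.1\,T^{-2/3}.$$

Take $T=\lceil2\varepsilon^{-3/5}\rceil$. Then each of $\varepsilon$, $T\varepsilon/2$ and $z_T$ is at most $\frac32\varepsilon^{2/5}$. All errors of $X_T$ are at most $3\varepsilon^{2/5}$, and Lemma 1 applies. □

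The last proposition is Theorem 2(iii).

**Proposition 6.** *For $3\le g\le n$, some signed graph with $n$ vertices and no cycle shorter than $g$ has $\gamma\ge\min\{1,\varepsilon\}/1280$.*

*Proof.* We may add isolated vertices, so it suffices to use at most $n$ vertices. Let $h=\lfloor\log_{14}(n/(7g))\rfloor$. If $h\le2$, then $\varepsilon\le180/g$, and a negative cycle of length $g$ works by Proposition 1. Assume now that $h\ge3$, in which case $\varepsilon\le80h/g$.

On $n_0=14^h$ vertices, take an edge-maximal graph with degrees at most $14$ and no cycle shorter than $h$. Any two vertices of degree below $14$ are at distance at most $h-2$, so there are at most $14^{h-1}$ of them. The number $m$ of edges thus satisfies $6n_0\le m\le7n_0$.

Sign the edges independently and uniformly. By Hoeffding's inequality, a fixed coloring violates at most $m/4$ edges with probability at most $\exp(-m/8)<2^{-n_0}$. Hence, for some signing, every coloring violates more than $m/4$ edges.

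Replace each edge by a path of length $\ell=\lceil g/h\rceil$, with one edge of the original sign and all others positive. The new graph has no cycle shorter than $g$, and at most $7n_0\ell\le n$ vertices. Every coloring violates more than $m/4$ of its $m\ell$ edges, so $\varphi\ge1/(4\ell)$. By Proposition 1,

$$\gamma\ge\frac1{8\ell}\ge\frac1{16}\min\Big\{1,\frac hg\Big\}\ge\frac{\min\{1,\varepsilon\}}{1280}.\qquad\square$$
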